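# The minimax regret of on-line portfolio selection algorithms based on monotone linear learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** On-line portfolio; Linear learning; Monotone update; Minimax regret; Constant rebalanced portfolio

## Abstract

A linear learning algorithm forms its next portfolio by multiplying each current weight by a positive coefficient. We call it monotone if a stock with a larger price relative never receives a smaller coefficient. We study the least worst-case regret against the best constant rebalanced portfolio (BCRP) when the coefficients are otherwise arbitrary deterministic functions of the history and of the horizon $T$. For unrestricted positive price relatives and large $T$, this regret has order $\ln T$ for two stocks, order $T^{1/3}$ up to a factor $\ln T$ for three stocks, and order $\sqrt{NT}$ up to a factor $\sqrt{\ln N}$ for $N\ge4$ stocks. If $N\ge4$ and the daily ratio of the worst to the best price relative is at least $r\in[N^{-1/2},1)$, the order is exactly $(1-r)\sqrt{T\ln N/r}$, and the exponentiated gradient update attains it. For fixed $N\ge4$ and $0<r<1$, we also find, up to logarithmic factors, how the regret falls when a limited total violation of monotonicity is allowed.

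## 1. Introduction

Portfolio theory in the tradition of Markowitz [1] starts from a probabilistic model of returns. Cover [2] showed that an investor can compete with the BCRP without such a model. The regret of his UP algorithm, that is, its shortfall in logarithmic wealth, grows only logarithmically with the number $T$ of trading days [3]. Helmbold et al. [4] introduced the much cheaper exponentiated gradient (EG) update, whose regret is $O(\sqrt T)$ for bounded price relatives.

Zhang, Zhang, Yang and Xu [5] observed that the exact EG formula is not essential. Their algorithm LF($\delta$) has the form $w_i^{t+1}=c_i^tw_i^t$, and each coefficient may be picked from an interval without losing the guarantee. The principle behind it is that better performers should receive larger coefficients. Their experiments found almost no difference between the choices within the interval.

This leaves open how much the principle itself can achieve. Suppose that the interval is removed, and that the investor may choose any coefficients ordered like the day's price relatives, using unlimited memory and computation. Can such a *monotone* algorithm do substantially better than EG?

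In this paper we answer this question for deterministic algorithms with positive weights and a known, sufficiently large horizon. For unrestricted price relatives there are three regimes.

- With two stocks, UP is monotone, so the optimal regret has order $\ln T$.
- With three stocks, the optimal regret lies between constant multiples of $T^{1/3}$ and $T^{1/3}\ln T$. The upper bound is attained by a new algorithm MT($\eta$).
- With $N\ge4$ stocks, it lies between constant multiples of $\sqrt{NT}$ and $\sqrt{NT\ln N}$.

The main result is the lower bound for $N\ge4$ (Theorem 4.6). It also covers markets in which the ratio of the worst to the best price relative is at least $r$. For $r\ge N^{-1/2}$ it shows that a tuned EG is optimal among all monotone algorithms, up to an absolute constant. It remains valid under limited violations of monotonicity. In particular, for fixed $N\ge4$, an algorithm with regret $O(\ln T)$ must on some market move logarithmic weight from winners to losers by a total of $\Omega(\sqrt{T/\ln T})$.

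Section 2 fixes the notation and reviews earlier work. Section 3 describes MT($\eta$). Section 4 contains the upper and lower bounds. Section 5 gives a numerical example, and Section 6 lists what remains open.

## 2. Formal notations and literature review

Let $\mathbf B=\{\mathbf w\in\mathbb R^N: w_i\ge0,\ \sum_iw_i=1\}$, with vertices $\mathbf e_1,\dots,\mathbf e_N$. For a set $A$ of stocks write $w(A)=\sum_{i\in A}w_i$. For $0\le r<1$, the admissible vectors of price relatives are

$$X_r=\{\mathbf x\in(0,\infty)^N:\ \min_ix_i\ge r\max_ix_i\}.$$

Thus $r=0$ is the unrestricted market. An algorithm chooses a portfolio $\mathbf w^t\in\mathbf B$ with positive entries as a deterministic function of $\mathbf x^1,\dots,\mathbf x^{t-1}$. It may know $T$ and $r$. With $S_t(\mathbf u)=\prod_{s\le t}\mathbf u\cdot\mathbf x^s$, its regret is

$$R_T=\max_{\mathbf u\in\mathbf B}\ln S_T(\mathbf u)-\sum_{t=1}^T\ln(\mathbf w^t\cdot\mathbf x^t).$$

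The *coefficients* of the algorithm are $c_i^t=w_i^{t+1}/w_i^t$. Its *reversal* on day $t$ is the least $\rho_t\ge0$ such that

$$x_i^t>x_j^t\quad\Longrightarrow\quad c_j^t\le e^{\rho_t}c_i^t. \tag{1}$$

The algorithm has *budget* $K$ if $\sum_{t<T}\rho_t\le K$ on every sequence in $X_r$. It is *monotone* if it has budget $0$. No condition is imposed on tied stocks. We study

$$V_T(N,r,K)=\inf_{\text{algorithms with budget }K}\ \ \sup_{\mathbf x^1,\dots,\mathbf x^T\in X_r}R_T .$$

Put $g_i^t=x_i^t/(\mathbf w^t\cdot\mathbf x^t)$. EG uses $c_i^t\propto e^{\delta g_i^t}$ and is monotone. So is the Soft-Bayes rule $c_i^t=1-\eta+\eta g_i^t$. Orseau et al. [6, Theorem 3] proved that, for a suitable $\eta\in(0,1)$ and all price relatives, the latter satisfies

$$R_T\le2\sqrt{NT\ln N}+\ln N. \tag{2}$$

After scaling so that $\max_ix_i^t=1$, LF($\delta$) takes its unnormalized coefficients from

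$$\left[e^{\delta g_i^t},\ 1+\left(e^{\delta/(\mathbf w^t\cdot\mathbf x^t)}-1\right)x_i^t\right].$$

For $r>0$, Hoeffding's lemma bounds the ratio of the endpoints by $e^{\delta^2/(8r^2)}$. Hence every selection has budget $\delta^2T/(8r^2)$. This equals $\ln N$ for the tuning $\delta=2r\sqrt{2\ln N/T}$ in [5].

UP plays the mean of the distribution on $\mathbf B$ with density proportional to $S_{t-1}$, and has $R_T\le(N-1)\ln(T+1)$ [3]. For fixed $N$ and unrestricted price relatives, the minimax regret over all algorithms is $\frac{N-1}2\ln T+O(1)$ [7]. The zero price relatives used in that lower bound can be replaced by arbitrarily small positive ones.

Later work has mainly sought to reduce the cost of logarithmic regret [8–11] or to sharpen the analysis of simple updates [12]. The survey [13] groups UP and EG under the name "follow-the-winner". Condition (1) with $\rho_t=0$ is a literal version of that idea, and UP can violate it (Section 5).

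The closest lower bounds known to us concern specific update formulas: EG and gradient descent with a constant rate [6], the regularized leader with a logarithmic barrier [9], and mirror descent with a constant rate in a related pooling problem [14]. We know of no earlier bound of this kind for the whole monotone class. Our proofs use the tension between low regret and small movement, which Foster and Simchowitz [15, Appendix B.4] discussed for the online Newton step.

We need two classical facts about a random vector $\mathbf b$ with density proportional to $e^{-F}$ on a compact convex set, where $F$ is smooth and convex.

- **(F1)** If $b_i\ge0$, then $\operatorname{Var}b_i\le(\mathbb Eb_i)^2$. Indeed, marginals of log-concave densities are log-concave [16], and a nonnegative log-concave variable $\xi$ satisfies $\mathbb E\xi^2\le2(\mathbb E\xi)^2$ [17].
- **(F2)** If $\nabla^2F\succeq\Gamma$ for a fixed positive definite matrix $\Gamma$, then $\operatorname{Var}(\mathbf b\cdot\mathbf x)\le\mathbf x^{\mathsf T}\Gamma^{-1}\mathbf x$. This is the Brascamp–Lieb inequality [16]. Restriction to an affine subspace can only decrease its right side.

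## 3. On-line portfolio selection algorithm MT($\eta$)

The algorithm MT($\eta$) (monotone tracking) computes a slowly moving target portfolio and follows it by monotone steps.

Let $N\ge3$, $T\ge3$, $\ell=\ln(NT)$ and $0<\eta\le1/\ell$. Then $\ell\ge2$ and $\eta\le1/2$. Put

$$\mathbf B_T=(1-1/T)\mathbf B+(NT)^{-1}\mathbf 1.$$

Let $\mu_t$ be the distribution on $\mathbf B_T$ with density proportional to $e^{-\|\mathbf b\|_2^2/2}S_{t-1}(\mathbf b)^\eta$. The *target* $\mathbf p^t$ is the mean of $\mu_t$. This is the exponential weighting of [2,8] with a small learning rate.

The steps of MT($\eta$) are as follows.

- *Initialization.* Set $\mathbf w^1=\mathbf p^1$.
- *Choice of a leading set.* After day $t$, consider the leading sets $\{i:x_i^t\ge x_j^t\}$, $j=1,\dots,N$. Choose a leading set $A$ that maximizes $p^t(A)/w^t(A)$. The maximum is at least $1$, since the set of all stocks is a leading set.
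- *Iteration.* If the maximum is $1$, set $\mathbf w^{t+1}=\mathbf w^t$. Otherwise use

$$c_i^t=\frac{p^t(A)}{w^t(A)}\quad(i\in A),\qquad c_i^t=\frac{1-p^t(A)}{1-w^t(A)}\quad(i\notin A).$$

The first coefficient exceeds $1$ and the second lies in $(0,1)$, so MT($\eta$) is monotone.

Each update is one step of iterative proportional fitting [18]. For three stocks we will bound the total cost of these steps by the movement of the target. This approach was suggested by the finite length of sequences of orthogonal projections [19], although that result is not used.

## 4. Competitive analysis of monotone on-line portfolio selection algorithms

### 4.1. Two and three stocks

We first show that the target earns a surplus whenever it moves. Put

$$Z_t=\ln\frac{\mathbf b\cdot\mathbf x^t}{\mathbf p^t\cdot\mathbf x^t},\qquad \nu_t=\left(\mathbb E_{\mu_t}Z_t^2\right)^{1/2}.$$

**Lemma 4.1.** *With the parameters of Section 3, every sequence in $X_0$ and every $\mathbf u\in\mathbf B$ satisfy*

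$$\max_i\left|\ln(p_i^{t+1}/p_i^t)\right|\le3\eta\nu_t, \tag{3}$$

$$\ln S_T(\mathbf u)-\sum_{t=1}^T\ln(\mathbf p^t\cdot\mathbf x^t)\le3+\frac{N\ln T}{\eta}-\frac1{11\ell}\sum_{t=1}^T\nu_t^2. \tag{4}$$

**Proof.** All entries of $\mathbf b\in\mathbf B_T$ and of $\mathbf p^t$ are at least $1/(NT)$, so $|Z_t|\le\ell$.

For $0\le a\le\eta$, let $\mathbb E_a$ refer to the distribution proportional to $e^{aZ_t}\mu_t$. It is log-concave, it equals $\mu_{t+1}$ at $a=\eta$, and its density relative to $\mu_t$ is at most $e^2$. By (F1),

$$\left|\frac{d}{da}\ln\mathbb E_ab_i\right|=\frac{|\operatorname{Cov}_a(b_i,Z_t)|}{\mathbb E_ab_i}\le\left(\mathbb E_aZ_t^2\right)^{1/2}\le e\nu_t.$$

Integration gives (3).

Next let $h(z)=e^z-1-(e^{\eta z}-1)/\eta$. Then $h(0)=0$, and $h'(z)=e^{\eta z}(e^{(1-\eta)z}-1)$ has the sign of $z$. For $|z|\le\ell$,

$$|h'(z)|\ge\frac{1-e^{-|z|/2}}e\ge\frac{|z|}{e(2+|z|)}\ge\frac{|z|}{2e\ell}.$$

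Hence $h(z)\ge z^2/(11\ell)$. Since $\mathbb E_{\mu_t}e^{Z_t}=1$,

$$-\frac1\eta\ln\mathbb E_{\mu_t}e^{\eta Z_t}\ge\frac{1-\mathbb E_{\mu_t}e^{\eta Z_t}}\eta=\mathbb E_{\mu_t}h(Z_t)\ge\frac{\nu_t^2}{11\ell}.$$

On summing over $t$, the normalizing constants telescope, and we obtain

$$\sum_t\ln(\mathbf p^t\cdot\mathbf x^t)\ge\frac1\eta\ln\mathbb E_{\mu_1}S_T(\mathbf b)^\eta+\frac1{11\ell}\sum_t\nu_t^2.$$

Let $\mathbf u'=(1-1/T)\mathbf u+(NT)^{-1}\mathbf 1$. The set $(1-1/T)\mathbf u'+T^{-1}\mathbf B_T$ lies in $\mathbf B_T$ and has $\mu_1$-measure at least $e^{-1/2}T^{1-N}\ge T^{-N}$. On this set,

$$S_T(\mathbf b)\ge(1-1/T)^{2T}S_T(\mathbf u)\ge S_T(\mathbf u)/16.$$

This proves (4). □

**Theorem 4.2.** *For unrestricted positive price relatives the following hold.*

*(i) For $N=2$, UP is monotone. Hence $V_T(2,0,0)=\Theta(\ln T)$.*

*(ii) For $N=3$, $T\ge3$ and $\eta=T^{-1/3}/10$, MT($\eta$) satisfies $R_T\le51\,T^{1/3}\ln(3T)$.*

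**Proof.** (i) With the variance taken under the distribution that defines $\mathbf w^t$, UP satisfies

$$w_1^{t+1}-w_1^t=\frac{(x_1^t-x_2^t)\operatorname{Var}b_1}{\mathbf w^t\cdot\mathbf x^t}.$$

So the better stock gains weight and the other loses weight. The bounds of [3,7] give the order.

(ii) For positive portfolios $\mathbf w$ and $\mathbf p$, define

$$\alpha_i=\ln\frac{w_i}{p_i},\qquad\beta_i=\ln\frac{1-w_i}{1-p_i},\qquad\Phi(\mathbf w,\mathbf p)=\sum_{i=1}^3\left(2|\alpha_i|+|\beta_i|\right).$$

Let $\{i,j,k\}=\{1,2,3\}$. Obtain $\mathbf w'$ from $\mathbf w$ by setting $w_j'=p_j$ and preserving the ratio $w_i/w_k$. We claim that

$$\Phi(\mathbf w',\mathbf p)\le\Phi(\mathbf w,\mathbf p)-|\alpha_j|-|\beta_j|. \tag{5}$$

Clearly $\alpha_j'=\beta_j'=0$. Since $w_i'+w_k'=p_i+p_k$, we have $\alpha_i'\alpha_k'\le0$. Therefore

$$|\alpha_i'|+|\alpha_k'|=|\alpha_i'-\alpha_k'|=|\alpha_i-\alpha_k|\le|\alpha_i|+|\alpha_k|.$$

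Now let the $j$th weight $s$ move continuously from $w_j$ to $p_j$. The other two weights are $\lambda(1-s)$ and $(1-\lambda)(1-s)$ for a fixed $\lambda$. The complement of each is at least $s$, so

$$\left|\frac{d\beta_i}{ds}\right|+\left|\frac{d\beta_k}{ds}\right|\le\frac\lambda s+\frac{1-\lambda}s=\frac1s.$$

Thus $|\beta_i|+|\beta_k|$ increases by at most $|\alpha_j|$, and (5) follows.

The vector $\mathbf x^t$ is a nonnegative combination of the indicators of its leading sets. Hence the set $A$ chosen by the algorithm satisfies

$$\frac{\mathbf p^t\cdot\mathbf x^t}{\mathbf w^t\cdot\mathbf x^t}\le\frac{p^t(A)}{w^t(A)}.$$

If the right side exceeds $1$, then $A$ is some $\{j\}$ or its complement. The update is then the one in (5), and $\ln(p^t(A)/w^t(A))$ equals $|\alpha_j|$ or $|\beta_j|$. In all cases,

$$\ln\frac{\mathbf p^t\cdot\mathbf x^t}{\mathbf w^t\cdot\mathbf x^t}\le\Phi(\mathbf w^t,\mathbf p^t)-\Phi(\mathbf w^{t+1},\mathbf p^t).$$

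By (3), replacing $\mathbf p^t$ by $\mathbf p^{t+1}$ changes each $\alpha_i$ and each $\beta_i$ by at most $3\eta\nu_t$. It therefore changes $\Phi$ by at most $27\eta\nu_t$. Initially $\Phi=0$, and always $\Phi\ge0$. Summing and using (4),

$$R_T\le3+\frac{3\ln T}\eta+\sum_t\left(27\eta\nu_t-\frac{\nu_t^2}{11\ell}\right)\le3+\frac{3\ln T}\eta+2005\,\eta^2\ell T.$$

The stated $\eta$ satisfies $\eta\ell\le1$ and gives the result. □

We turn to lower bounds. We construct each market in response to the portfolios played. Because the algorithm is deterministic, the result is a fixed sequence on which it performs badly.

The markets are built from vectors $\mathbf 1+\gamma\mathbf z$ with $\|\mathbf z\|_\infty\le1$ and $0<\gamma\le1/4$. For portfolios $\mathbf u,\mathbf v$, the inequalities $a-a^2\le\ln(1+a)\le a$ for $|a|\le1/4$ give

$$\ln\frac{1+\gamma\,\mathbf u\cdot\mathbf z}{1+\gamma\,\mathbf v\cdot\mathbf z}\ge\gamma\left[(\mathbf u-\mathbf v)\cdot\mathbf z-(\mathbf u\cdot\mathbf z)^2\right]. \tag{6}$$

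For $\gamma=(1-r)/4$ we have $(1-\gamma)/(1+\gamma)>r$, so these vectors lie in the interior of $X_r$.

Both lower bounds use a deterministic form of the blocking argument familiar from learning with limited switching [20]. Fix positive integers $H$ and $L$. On each day a number $y\in[-1,1]$ is observed and a sign $\sigma$ is announced.

The *block rule* keeps the sign constant on blocks of $H$ days. Let $G_n$ be the sum of the signs of the first $n$ blocks. The sign of block $n$ is $+1$ if its first observation satisfies $y\le G_{n-1}/L$, and is $-1$ otherwise. The rule ends after the first block $n$ with $|G_n|=L$ or $n=L^2$.

**Lemma 4.3.** *Let $Y$ be the total variation of $y$ over the days played, and let all sums run over those days.*

*(i) At every time, $\sum\sigma y\le H(L/2+Y+1)$.*

*(ii) When the rule ends, $|\sum\sigma|-\sum\sigma y\ge H(L/2-Y)$.*

**Proof.** On the first day of block $k$ we have $\sigma y\le\sigma G_{k-1}/L$. On its other days, $\sigma y$ exceeds this bound by at most the variation of $y$ within the block. Also $2\sigma G_{k-1}=G_k^2-G_{k-1}^2-1$. Hence, over $n$ complete blocks,

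$$\sum\sigma y\le H\left(\frac{G_n^2-n}{2L}+Y\right).$$

We have $|G_n|\le L$, and an incomplete block adds at most $H$. This proves (i). At the end, $|\sum\sigma|=H|G_n|$ and

$$|G_n|-\frac{G_n^2-n}{2L}\ge\frac{|G_n|}2+\frac n{2L}\ge\frac L2 .$$

This proves (ii). □

The exponent $1/3$ is forced by a condition much weaker than monotonicity:

**(W)** A stock that is strictly the best of the day does not lose weight, and a stock that is strictly the worst does not gain weight.

Every monotone algorithm satisfies (W), because $\sum_iw_i^tc_i^t=1$.

**Theorem 4.4.** *Let $N\ge3$, $0\le r<1$ and $T\ge4$. For every deterministic algorithm satisfying (W), there is a sequence in $X_r$ with*

$$R_T\ge\frac{1-r}{64}\left\lfloor(T/4)^{1/3}\right\rfloor .$$

**Proof.** Put $L=\lfloor(T/4)^{1/3}\rfloor$, $H=4L$, $\varepsilon=1/(2H)$ and $\gamma=(1-r)/4$. Apply the block rule to $y_t=1-2(w_1^t+w_2^t)$. It ends within $HL^2\le T$ days, after which we play $\mathbf x^t=\mathbf 1$.

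Let $d_t=w_1^t-w_2^t$. Put $s_t=1$ if $d_t\le0$, and $s_t=-1$ otherwise. While the rule runs, play $\mathbf x^t=\mathbf 1+\gamma\mathbf z^t$ with

$$\mathbf z^t=(s_t,-s_t,\varepsilon\sigma_t,\dots,\varepsilon\sigma_t).$$

Then $\mathbf w^t\cdot\mathbf z^t=-|d_t|+\varepsilon\sigma_t(1+y_t)/2$.

Stocks 1 and 2 are the strict extremes of each day. By (W), the changes in their weights have nonpositive product. Thus $|y_{t+1}-y_t|\le2|d_{t+1}-d_t|$, and so $Y\le4\sum|d_t|$.

Take $\mathbf u=\mathbf e_3$ if $\sum\sigma_t\ge0$, and $\mathbf u=(\mathbf e_1+\mathbf e_2)/2$ otherwise. By Lemma 4.3(ii),

$$\sum(\mathbf u-\mathbf w^t)\cdot\mathbf z^t=\sum|d_t|+\frac\varepsilon2\left(\Big|\sum\sigma_t\Big|-\sum\sigma_ty_t\right)\ge\sum|d_t|+\frac L8-\frac Y4\ge\frac L8 .$$

Moreover $\sum(\mathbf u\cdot\mathbf z^t)^2\le\varepsilon^2HL^2=L/16$. Now (6) gives $R_T\ge\gamma L/16$. □

### 4.2. Four or more stocks

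With four stocks a new obstacle appears. Suppose that each of stocks 3 and 4 is always ranked below its own partner among stocks 1 and 2. Then no monotone step can decrease the ratio $w_1w_2/(w_3w_4)$.

The market first forces the investor either to suffer regret or to make this ratio exponentially large. In the second case, at least one of stocks 3 and 4 has negligible weight from then on. The market favors that stock and makes the investor pay for restoring it. By the time it is restored, the other stock is negligible, and the process repeats.

We formalize this as a game on four stocks. A round starts with a positive portfolio $\mathbf v$. The market announces $\mathbf z\in[-1,1]^4$ and a *ranking*, which is a list of the four stocks along which $\mathbf z$ does not increase. Unless the market now stops the game, the investor chooses the next positive portfolio $\mathbf v'$.

Write $\kappa_i=\ln(v_i'/v_i)$. The reversal of the move is the least $\rho\ge0$ such that $\kappa_j\le\kappa_i+\rho$ whenever $i$ is ranked before $j$. The score of a portfolio $\mathbf u$ is

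$$Q(\mathbf u)=\sum_{\text{rounds}}\left[(\mathbf u-\mathbf v)\cdot\mathbf z-(\mathbf u\cdot\mathbf z)^2\right].$$

**Lemma 4.5.** *Let $J,L$ be positive integers with $L^2\ge10^6J$. The market has a strategy with the following property. For every positive initial portfolio and every investor with total reversal at most $L/1000$, the game stops within $65JL^2$ rounds, and then $Q(\mathbf u)\ge J$ for some $\mathbf u$.*

**Proof.** Note that $L\ge1000$. Put $\Lambda=\ln(v_1v_2/(v_3v_4))$, and label the stocks so that initially $\Lambda\ge0$. For $j=3,4$, let

$$\mathbf u^{(j)}=\frac{1-1/L}2(\mathbf e_1+\mathbf e_2)+\frac1L\mathbf e_j .$$

*First phase.* Put $H=64J$ and $\varepsilon=1/(16L)$, so that $\varepsilon HL=4J$. Apply the block rule to $y=v_1-v_2$, and announce

$$\mathbf z=\varepsilon(\sigma,-\sigma,-1,-1).$$

The ranking is $(1,2,3,4)$ if $\sigma=1$, and $(2,1,3,4)$ otherwise. Observe that $\mathbf v\cdot\mathbf z\le\varepsilon\sigma y$.

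If a round would start with $\Lambda\ge L/8$, go to the second phase instead. If the block rule ends first, stop the game. The first phase lasts at most $64JL^2$ rounds.

Consider a move under the ranking $(a,b,3,4)$. We have $\max\kappa\le\kappa_a+\rho$, $\min\kappa\ge\kappa_4-\rho$ and $\kappa_b-\kappa_3\ge-\rho$. The path $v_i(s)\propto v_ie^{s\kappa_i}$, $0\le s\le1$, has $\ell_1$-speed at most $\max\kappa-\min\kappa$. Hence

$$|y'-y|\le\max\kappa-\min\kappa\le\kappa_a+\kappa_b-\kappa_3-\kappa_4+3\rho=\Lambda'-\Lambda+3\rho .$$

Every round played in this phase starts with $\Lambda<L/8$. The variation of $y$ over these rounds therefore satisfies

$$Y\le L/8+3L/1000\le3L/16.$$

Suppose that the block rule ends. Take $\mathbf u=\mathbf e_1$ if $\sum\sigma\ge0$, and $\mathbf u=\mathbf e_2$ otherwise. By Lemma 4.3(ii),

$$Q(\mathbf u)\ge\varepsilon H\left(\frac L2-\frac{3L}{16}\right)-\varepsilon^2HL^2=\frac{\varepsilon HL}4=J,$$

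and the lemma holds.

Otherwise Lemma 4.3(i) gives $\sum\mathbf v\cdot\mathbf z\le\varepsilon HL=4J$. In each round $\mathbf u^{(j)}\cdot\mathbf z=-\varepsilon/L$. So at the start of the second phase,

$$Q(\mathbf u^{(j)})\ge-4J-2(\varepsilon/L)HL^2=-12J,\qquad j=3,4. \tag{7}$$

*Second phase.* The market maintains a bijection $\pi:\{3,4\}\to\{1,2\}$, initially arbitrary. Put $I_j=\ln(v_j/v_{\pi(j)})$ for $j=3,4$, so that $I_3+I_4=-\Lambda$.

Every ranking below puts $\pi(3)$ before $3$ and $\pi(4)$ before $4$. Hence a move of the investor raises each $I_j$ by at most its reversal. Throughout the phase,

$$\Lambda\ge L/8-2L/1000\ge3L/32. \tag{8}$$

The market also maintains a *favorite* $j\in\{3,4\}$. Initially it is a stock with the smaller $I_j$. At the start of each round, if the favorite has $I_j>-L/32$, the other stock becomes the favorite.

A newly chosen favorite has $I_j\le-L/16$. For the first choice this follows from $\Lambda\ge L/8$, and for later choices from (8). In particular, the favorite in every round satisfies

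$$v_j\le e^{-L/32}\le L^{-2}. \tag{9}$$

Let $j'$ be the other member of $\{3,4\}$. Put $a=\pi(j)$, $b=\pi(j')$ and $d=v_a-v_b$. There are three types of rounds.

- **Type A:** $v_3+v_4\ge1/8$. Announce $\mathbf z=(0,0,-1,-1)$ with ranking $(1,2,3,4)$.
- **Type B:** $v_3+v_4<1/8$ and $d>1/4$. Announce $z_b=z_{j'}=1$ and $z_a=z_j=-1$, with ranking $(b,j',a,j)$.
- **Type C:** $v_3+v_4<1/8$ and $d\le1/4$. If $d>0$, first make a *swap* of size $d$: exchange the two values of $\pi$, and hence the names $a$ and $b$. Then announce $z_a=z_j=1$ and $z_b=z_{j'}=-1$, with ranking $(a,j,b,j')$.

In every round, $|\mathbf u^{(3)}\cdot\mathbf z|=|\mathbf u^{(4)}\cdot\mathbf z|=1/L$. In types A and B, $\mathbf v\cdot\mathbf z\le-1/8$. In type C, (9) gives $\mathbf v\cdot\mathbf z\le-|d|+L^{-2}$, while $\mathbf u^{(j)}\cdot\mathbf z=1/L$ and $\mathbf u^{(j')}\cdot\mathbf z=-1/L$.

After $n$ rounds of this phase, let $n_0$ count the rounds of types A and B. Let $n_j$ count the rounds of type C with favorite $j$, and let $E$ be the total size of the swaps. Put

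$$P=\frac{|n_3-n_4|}L+\frac{n_0}{10}+E.$$

Since $1/8-1/L\ge1/10$, the preceding estimates and (7) give

$$\max_{j=3,4}Q(\mathbf u^{(j)})\ge-12J+P-\frac{2n}{L^2}. \tag{10}$$

The market stops as soon as $P\ge14J$.

*Length of the second phase.* Just before a swap, $v_b\ge(7/8-1/4)/2>1/4$. So a swap of size $d$ raises the favorite's $I_j$ by $\ln(v_a/v_b)\le4d$.

Call a maximal sequence of rounds with the same favorite a *run*. Before the favorite changes, its $I_j$ must rise by more than $L/32$. The investor's moves contribute at most $L/1000$ to this rise. Hence the swaps in a completed run have total size at least

$$\frac14\left(\frac L{32}-\frac L{1000}\right)\ge\frac L{160}.$$

As long as $P<14J$, there are therefore at most $2240J/L+1$ runs, and $n_0<140J$. Each run contains fewer than $28JL$ rounds of type C, because these rounds move $n_3-n_4$ in one direction inside $(-14JL,14JL)$. The phase thus stops after

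$$n\le28JL\left(\frac{2240J}L+1\right)+140J+1\le\frac{JL^2}2$$

rounds, where we used $J\le10^{-6}L^2$ and $L\ge1000$. By (10), the final score is at least $-12J+14J-J=J$. The two phases together last at most $65JL^2$ rounds. □

To obtain the dependence on $N$ and $r$, we run many copies of this game in one market. With the convention that division by zero gives $\infty$, put

$$M=\min\{N,1/r\},\qquad D=M\ln(eN/M).$$

**Theorem 4.6.** *There are absolute constants $c_0,C_0>0$ such that, for all $N\ge4$, $0\le r<1$, $K\ge0$ and $T\ge C_0D(1+K^2)$,*

$$V_T(N,r,K)\ge c_0(1-r)\min\left\{\sqrt{DT},\ \frac T{K^2}\right\}.$$

**Proof.** *Parameters.* Let $m=\max\{1,\lfloor M/4\rfloor\}$ and $k=\lfloor\log_4(N/m)\rfloor$. Then $M/8\le m\le M$ and $k\ge1$, and $mk$ lies between two absolute multiples of $D$. Put

$$\tau=\frac T{1000mk},\qquad L=\left\lceil1000\max\{K,\tau^{1/4}\}\right\rceil,\qquad J=\left\lfloor\frac{\tau}{L^2}\right\rfloor .$$

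For large $C_0$ we have $J\ge1$. Then $J\ge\tau/(2L^2)$, so $J$ is at least an absolute multiple of $\min\{\sqrt\tau,\tau/K^2\}$. Also $L^2\ge10^6J$ and $K\le L/1000$. With $T_0=65kJL^2$, we have $T\ge15mT_0$. It is enough to force regret arbitrarily close to $(1-r)mkJ/8$.

*The market.* Give each stock a label $(g,\omega)\in\{1,\dots,m\}\times\{1,2,3,4\}^k$, using every label at least once. Call $g$ its group.

Each group plays $k$ successive games of Lemma 4.5. In its $l$th game, the four stocks of the game are the four *funds* obtained by splitting the group according to $\omega_l$. The portfolio $\mathbf v$ lists the weights of these funds, divided by the weight of the group. A group is *finished* when all its $k$ games have stopped.

On each day, make a group of least weight *active*. If it is unfinished, play the next round of its current game to obtain $\mathbf z$. If it is finished, put $\mathbf z=\mathbf 0$ and call the day *idle*. With $\gamma=(1-r)/4$, give price relative $1+\gamma z_i$ to the stocks in fund $i$ of the active group. Give price relative $1/m$ to all stocks outside that group.

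If $m\ge2$, then $4r\le1/m\le1/2$. So for every $m$ this vector lies in the interior of $X_r$.

We next break ties. For an arbitrarily small $\xi>0$, multiply the price relatives by factors in $[1,1+\xi]$ so that, in each game in progress, the four funds are strictly ordered according to that game's latest ranking. This is possible because the ranking agrees with $\mathbf z$ in the active group, and prices are constant within every other group. For small $\xi$ the vector remains in $X_r$. Evaluating the same portfolios at the unperturbed prices changes the regret by at most $T\xi$.

The coefficient of a fund is a weighted average of the coefficients of its stocks. Thus (1) also holds for strictly ordered funds. Between two consecutive rounds of a game its ranking is unchanged. The reversal of the corresponding move is therefore at most the sum of $\rho_t$ over the intervening updates.

Each game consequently has total reversal at most $K$, and Lemma 4.5 applies. In particular, each group is active on at most $T_0$ non-idle days. There are at least $14mT_0$ idle days.

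*The comparison portfolio.* Let $q$ groups be unfinished after day $T$. Since there are idle days, $q<m$. Give each unfinished group weight $1/(2m)$, distributed arbitrarily. Give each finished group weight

$$U=\frac1m\left(1+\frac q{2(m-q)}\right)\ge\frac1m+\frac q{2m^2}.$$

These weights sum to $1$. Within a finished group, distribute the weight over the labels $\omega$ according to the product of the $k$ portfolios supplied by Lemma 4.5. The fund weights in each game are then those of that game's comparison portfolio.

At the unperturbed prices, a portfolio with weight $W$ on the active group and fund proportions $\mathbf v$ has return

$$f(W,\mathbf v)=\frac{1-W}m+W(1+\gamma\,\mathbf v\cdot\mathbf z).$$

For $m\ge2$ this is increasing in $W$. For $m=1$ we always have $W=1$. The investor has $W\le1/m$ and so earns at most

$$f(1/m,\mathbf v)=\frac{2-1/m}m\,(1+\bar\gamma\,\mathbf v\cdot\mathbf z),\qquad\bar\gamma=\frac\gamma{2-1/m}\ge\frac{1-r}8 .$$

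We split the regret into three parts.

1. On the non-idle days of a finished group, use $U\ge1/m$, (6) and Lemma 4.5. Each such group contributes at least $\bar\gamma kJ$.
2. On the days of an unfinished group, necessarily $m\ge2$. The comparison return is at least $1/m$, and the investor's return is at most $9/(4m)$. Each day contributes at least $-1$, for a total of at least $-qT_0$.
3. On an idle day with $m\ge2$, the ratio of the two returns is at least
$$1+\frac{m(U-1/m)(1-1/m)}{2-1/m}\ge1+\frac q{6m}.$$
Its logarithm is at least $q/(7m)$. The idle days thus contribute at least $2qT_0$. This also holds for $m=1$, where $q=0$.

Since $T_0\ge\bar\gamma kJ$, we conclude that

$$R_T\ge(m-q)\bar\gamma kJ+qT_0-T\xi\ge\bar\gamma mkJ-T\xi .$$

As $\xi$ is arbitrarily small, the theorem follows. □

Existing monotone updates match this bound, up to at most a factor of order $\sqrt{\ln N}$. The upper bound below consists of (2) and the usual variance form of the analysis in [4].

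**Theorem 4.7.** *There are absolute constants $c_1,C_1>0$ such that, for $N\ge4$, $0\le r<1$ and $T\ge C_1M\ln N$,*

$$c_1(1-r)\sqrt{MT\ln(eN/M)}\le V_T(N,r,0)\le3(1-r)\sqrt{MT\ln N}.$$

*If also $r\ge N^{-1/2}$, then $V_T(N,r,0)=\Theta\big((1-r)\sqrt{T\ln N/r}\big)$ with absolute constants, and EG attains this order.*

**Proof.** The lower bound is Theorem 4.6 with $K=0$. For the upper bound we may assume $T\ge4M\ln N$. If $r\le1/N$, then $1-r\ge3/4$ and (2) suffices.

Otherwise $M=1/r$. Run EG from the uniform portfolio with

$$\delta=\frac2{1-r}\sqrt{\frac{r\ln N}T}.$$

Then $\delta(g_i^t-1)\le\delta(1-r)/r\le1$. Scale $\mathbf x^t$ into $[r,1]^N$ and write $a=\mathbf w^t\cdot\mathbf x^t$. Since $e^y\le1+y+y^2$ for $y\le1$,

$$\ln\sum_iw_i^te^{\delta(g_i^t-1)}\le\delta^2\sum_iw_i^t(g_i^t-1)^2\le\delta^2\frac{(1-a)(a-r)}{a^2}\le\frac{\delta^2(1-r)^2}{4r}.$$

From $w_i^{T+1}\le1$ we obtain, for each $i$,

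$$\sum_t(g_i^t-1)\le\frac{\ln N}\delta+\frac{\delta T(1-r)^2}{4r}=(1-r)\sqrt{\frac{T\ln N}r}.$$

Average over $i$ with weights $u_i$ and use $\ln y\le y-1$. This bounds $R_T$ by the same quantity.

Finally, $r\ge N^{-1/2}$ implies $M=1/r$ and $\ln(eN/M)\ge\frac12\ln N$. □

### 4.3. Algorithms with a reversal budget

The second term in Theorem 4.6 is also sharp up to logarithmic factors, for a fixed number of stocks and bounded price relatives.

**Theorem 4.8.** *Fix $N\ge4$ and $0<r<1$. There are constants $c,C>0$, depending only on $N$ and $r$, such that for $T\ge C$ and $0\le K\le c\sqrt T$,*

$$c\min\left\{\sqrt T,\frac T{K^2}\right\}\le V_T(N,r,K)\le C\min\left\{\sqrt T,\frac{T\ln^2T}{K^2}\right\}.$$

**Proof.** By Theorems 4.6 and 4.7, only the upper bound $CT\ln^2T/K^2$ for $K>0$ remains. Play the target $\mathbf w^t=\mathbf p^t$ of Section 3. By (3), $\rho_t\le6\eta\nu_t$.

Scale each $\mathbf x^t$ into $[r,1]^N$, which does not change the target. The negative logarithm of the density of $\mu_t$ has Hessian at least

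$$\Gamma_t=I+\eta\sum_{s<t}\mathbf x^s(\mathbf x^s)^{\mathsf T}.$$

Put $\theta_t=\eta(\mathbf x^t)^{\mathsf T}\Gamma_t^{-1}\mathbf x^t$, so that $\theta_t\le N$. The logarithm is $1/r$-Lipschitz on $[r,1]$, so (F2) gives $\nu_t^2\le\theta_t/(\eta r^2)$. The determinant argument of [8] yields

$$\sum_t\theta_t\le(N+1)\sum_t\ln(1+\theta_t)=(N+1)\ln\det\Gamma_{T+1}\le(N+1)N\ln(1+T)\le2N^2\ell.$$

By the Cauchy–Schwarz inequality,

$$\sum_t\rho_t\le\frac{9N}r\sqrt{\eta T\ell}.$$

Choose $\eta=r^2K^2/(81N^2T\ell)$, which is at most $1/\ell$ for $K\le\sqrt T$. The algorithm then has budget $K$, and (4) gives

$$R_T\le3+\frac{81N^3\ell^2T}{r^2K^2}.\qquad\square$$

Thus a budget of order $T^{1/4}$ does not improve the order of the regret. At the other end, Theorem 4.6 shows that, for fixed $N\ge4$ and $0\le r<1$, regret $O(\ln T)$ requires a budget of $\Omega(\sqrt{T/\ln T})$. This applies in particular to UP.

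## 5. Numerical analysis

Our results concern worst cases, and we report no experiments on market data. A small exact calculation shows the kind of reversal that they prove necessary.

Take three stocks with $\mathbf x^1=(4,1,1)$ and $\mathbf x^2=(1.1,1,5)$. The moments of the uniform distribution on $\mathbf B$ give the UP portfolios in Table 1.

**Table 1.** A reversal of UP on the second day.

| Stock | $w_i^2$ | $x_i^2$ | $w_i^3$ | $c_i^2$ |
|---|---|---|---|---|
| 1 | 10/24 | 1.1 | 968/2650 | 0.8767 |
| 2 | 7/24 | 1 | 681/2650 | 0.8811 |
| 3 | 7/24 | 5 | 1001/2650 | 1.2951 |

Stock 1 outperforms stock 2 by ten percent and receives a smaller coefficient. By Theorem 4.4, no deterministic modification of UP can remove all such steps and keep logarithmic regret.

## 6. Conclusions

We have studied linear learning with the widest range of coefficients that still respects the order of the day's performance. For deterministic algorithms and unrestricted price relatives, the exponent of $T$ in the minimax regret is $0$ for two stocks, $1/3$ for three stocks, and $1/2$ for every fixed larger number. From four stocks on, when $r\ge N^{-1/2}$ and $T$ is large, neither a wider choice of monotone coefficients nor a longer memory improves the worst-case regret of a tuned EG by more than a constant factor.

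Several questions remain open. The bounds differ by a factor $\ln T$ for three stocks, and by a factor $\sqrt{\ln N}$ for many stocks in the unrestricted market. The constants in Theorem 4.6 are very poor, so it describes orders of growth rather than practical horizons. The upper bounds for $N\ge3$ use knowledge of $T$. Finally, our markets depend on the portfolios played, so the lower bounds do not cover randomized monotone algorithms facing a sequence fixed in advance.

## References

[1] H. Markowitz, Portfolio selection, J. Finance 7 (1952) 77–91.

[2] T.M. Cover, Universal portfolios, Math. Finance 1 (1991) 1–29.

[3] T.M. Cover, E. Ordentlich, Universal portfolios with side information, IEEE Trans. Inf. Theory 42 (1996) 348–363.

[4] D.P. Helmbold, R.E. Schapire, Y. Singer, M.K. Warmuth, On-line portfolio selection using multiplicative updates, Math. Finance 8 (1998) 325–347.

[5] W. Zhang, Y. Zhang, X. Yang, W. Xu, A class of on-line portfolio selection algorithms based on linear learning, Appl. Math. Comput. 218 (2012) 11832–11841.

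[6] L. Orseau, T. Lattimore, S. Legg, Soft-Bayes: Prod for mixtures of experts with log-loss, in: Algorithmic Learning Theory, 2017, arXiv:1901.02230.

[7] E. Ordentlich, T.M. Cover, The cost of achieving the best portfolio in hindsight, Math. Oper. Res. 23 (1998) 960–982.

[8] E. Hazan, A. Agarwal, S. Kale, Logarithmic regret algorithms for online convex optimization, Mach. Learn. 69 (2007) 169–192.

[9] J. Zimmert, N. Agarwal, S. Kale, Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states, in: Conference on Learning Theory, 2022, arXiv:2202.02765.

[10] R. Jézéquel, D.M. Ostrovskii, P. Gaillard, Efficient and near-optimal online portfolio selection, arXiv:2209.13932, 2022.

[11] V. Jouanne, M.L. Santoni, M.L. Scullin, Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$, arXiv:2612.38058, 2026.

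[12] C.-E. Tsai, H.-C. Cheng, Y.-H. Li, Online self-concordant and relatively smooth minimization, with applications to online portfolio selection and learning quantum states, in: Algorithmic Learning Theory, 2023, arXiv:2210.00997.

[13] B. Li, S.C.H. Hoi, Online portfolio selection: a survey, ACM Comput. Surv. 46 (2014), Article 35.

[14] E. Neyman, T. Roughgarden, No-regret learning with unbounded losses: the case of logarithmic pooling, arXiv:2202.11219, 2022.

[15] D.J. Foster, M. Simchowitz, Logarithmic regret for adversarial online control, arXiv:2003.00189, 2020.

[16] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976) 366–389.

[17] S. Karlin, F. Proschan, R.E. Barlow, Moment inequalities of Pólya frequency functions, Pacific J. Math. 11 (1961) 1023–1033.

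[18] W.E. Deming, F.F. Stephan, On a least squares adjustment of a sampled frequency table when the expected marginal totals are known, Ann. Math. Statist. 11 (1940) 427–444.

[19] C.S. Güntürk, N.T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, preprint, 2019.

[20] J. Altschuler, K. Talwar, Online learning over a finite action set with limited switching, in: Conference on Learning Theory, 2018, arXiv:1803.01548.
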